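# Too Many Synthetic Anomalies: A Sharp Threshold for the Collapse of Neural Anomaly Detection

Claude

*Autonomous unpublished manuscript*

## Abstract

When no real anomalies are available, a neural network can be trained to separate $n$ normal samples from $n'$ uniformly drawn synthetic anomalies. Existing theory says that $n'$ should not be too small. We ask whether it can be too large. We study ReLU networks trained with the class-balanced hinge loss and weight decay $\lambda$, on normal data of intrinsic dimension $k$ in $[0,1]^d$. The Bayes risk is zero, yet we prove that too many synthetic anomalies, combined with weak weight decay, make the network reject almost all new normal data. For one hidden layer and $k\ne2$ we find the exact exponents at which the false alarm rate jumps from 0 to 1. On flat data the critical number of synthetic anomalies is $n^{1+(d-k)(k+3)/(2k)}$. On curved data, such as a sphere, it is only $n^{1+(d-k)(k+3)/(4k)}$. The collapse occurs at a polynomial sample size at every depth, but a second hidden layer can provably delay it.

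## 1 Introduction

Anomaly detection (AD) aims to flag observations that depart from normal behavior. In cybersecurity the most dangerous anomalies have never been observed, so a detector must often be built from normal data alone. One approach is to draw synthetic anomalies from the uniform distribution and train a classifier to separate them from the normal samples (Steinwart et al., 2005; Sipple, 2020).

Zhou et al. (2024) gave a theory of this approach for ReLU networks trained with the hinge loss. With $n$ normal samples and $n'$ synthetic anomalies, their risk bound is governed by $\min\{n,n'\}$. A surplus of synthetic anomalies costs only a logarithmic factor in this bound. Since synthetic anomalies are free, and since the loss gives each class a fixed total weight, a surplus looks harmless.

That theorem concerns networks of prescribed sparsity and normal data with a smooth density. The experiments in the same paper suggest a different regime. They use wide networks with weight decay, they separate real from synthetic data almost perfectly, and their performance declines as $n'/n$ grows. This leads to our question:

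> *Can there be too many synthetic anomalies, and if so, how many is too many?*

We answer it for normal data of intrinsic dimension $k<d$, where perfect separation is possible. For one hidden layer and $k\neq 2$, we find a critical sample size $n'_*$ and a critical weight decay $\lambda_*$, both explicit powers of $n$. If $n'$ is polynomially below $n'_*$, or $\lambda$ is polynomially above $\lambda_*$, the false alarm rate tends to 0. If both thresholds are crossed by a polynomial factor, it tends to 1, although the training loss tends to 0. These conclusions hold for every network that minimizes the training objective up to a constant factor.

The threshold depends on the shape of the data as well as on its dimension. Curvature replaces the tolerable ratio $n'/n$ by its square root. For deeper networks we prove upper and lower bounds on the threshold, which match when $k=1$ and nearly match for large $k$. To our knowledge, no upper limit on the number of synthetic anomalies has been proved before for neural detectors.

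Section 2 describes the data and Section 3 the training method. Section 4 states the theorems. Sections 5 and 6 discuss their scope and related work, and Section 7 concludes. All proofs are in the Supplementary Material.

## 2 Problem Formulation

### 2.1 Normal Data of Low Intrinsic Dimension

Let $\mathcal X=[0,1]^d$, let $\mu$ be the uniform distribution on $\mathcal X$, and let $1\le k<d$.

**Assumption 1.** The distribution $Q$ of normal data has a bounded density with respect to the $k$-dimensional volume $\mathrm{vol}_M$ on a set $M$ of one of two kinds.

- *Flat:* $M=[0,1]^k\times\{0,1\}^{d-k}$.
- *Smooth:* $M\subset(0,1)^d$ is a compact $k$-dimensional $C^\infty$ submanifold without boundary.

We call a smooth $M$ *curved* if there is a constant $C$ such that
$$\mathrm{vol}_M\{x\in M:|w\cdot x-b|\le t\}\le Ct\qquad\text{for all } |w|=1,\ b\in\mathbb R,\ t>0. \tag{1}$$

The flat case describes records with $k$ numerical features and $d-k$ binary or one-hot features. It corresponds to the "Continuous" ablation of Zhou et al. (2024), in which synthetic anomalies may take fractional values in the one-hot coordinates. The curved case includes spheres of dimension $d-1\ge2$, which arise from normalized embeddings, and products of such spheres (Supplement S1).

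### 2.2 False Alarms and Missed Anomalies

We observe normal samples $T=\{X_i\}_{i=1}^n$ drawn i.i.d. from $Q$. Independently, we generate synthetic anomalies $T'=\{X'_i\}_{i=1}^{n'}$ i.i.d. from $\mu$. A function $f$ declares $x$ normal when $f(x)>\kappa$, for a fixed threshold $\kappa\in(-1,1)$. Its two error rates are
$$\mathrm{FA}(f)=Q(f\le\kappa),\qquad \mathrm{Miss}(f)=\mu(f>\kappa).$$
For a class weight $s\in(0,1)$, the misclassification error is $R(f)=s\,\mathrm{FA}(f)+(1-s)\,\mathrm{Miss}(f)$. Since $\mu(M)=0$, the Bayes risk is zero.

## 3 Training Method: Empirical Risk Minimization with Weight Decay

### 3.1 ReLU Neural Networks

Let $\sigma(u)=\max\{u,0\}$. We consider networks with $L\ge1$ hidden layers of arbitrary finite widths,
$$f_\theta(x)=a\cdot\sigma\big(W^{(L)}\cdots\sigma(W^{(1)}x+b^{(1)})\cdots+b^{(L)}\big).$$
We write $\|\theta\|$ for the Euclidean norm of the vector of all weights and biases, including $a$.

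### 3.2 Finding the Classifier

With the hinge loss $\phi(u)=\max\{0,1-u\}$, the empirical risk of Zhou et al. (2024) is
$$\varepsilon_{T,T'}(f)=\frac sn\sum_{i=1}^n\phi(f(X_i))+\frac{1-s}{n'}\sum_{i=1}^{n'}\phi(-f(X'_i)).$$
Adding weight decay $\lambda>0$ gives the objective
$$J(\theta)=\varepsilon_{T,T'}(f_\theta)+\lambda\|\theta\|^2 .$$

**Definition 1.** Fix $A\ge1$. A *trained network* is any measurable choice $\hat f=f_{\hat\theta}$ with $J(\hat\theta)\le A\inf_\theta J(\theta)$. The infimum runs over all widths.

Throughout, $n\to\infty$. The number $n'\ge1$ and the weight decay $\lambda$ are deterministic sequences indexed by $n$, and $\lambda\to0$. Everything else is fixed. Limits of random quantities are in probability.

## 4 Theoretical Guarantee and Collapse of the ReLU Network Classifier

Our main result locates the transition for one hidden layer.

**Theorem 1.** *Let $L=1$ and let Assumption 1 hold. If $M$ is flat, assume $k\ne2$ and put $c=d-k$. Otherwise assume that $M$ is curved with $k\ge3$, and put $c=(d-k)/2$. Define*
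$$n'_*=n^{1+\frac{c(k+3)}{2k}},\qquad \lambda_*=n^{-\frac{(1+c)(k+3)}{2k}}.$$
*For every $\epsilon>0$ and every trained network $\hat f$, the following hold.*

*(a) If $n'\le n^{-\epsilon}n'_*$ or $\lambda\ge n^{\epsilon}\lambda_*$, then $\mathrm{FA}(\hat f)\to0$.*

*(b) If $n'\ge n^{\epsilon}n'_*$ and $\lambda\le n^{-\epsilon}\lambda_*$, then $\mathrm{FA}(\hat f)\to1$.*

*(c) If $n'\ge n$, then $\mathrm{Miss}(\hat f)\to0$.*

The proof is given in Supplement S4. For $n'\ge n$, the risk $R(\hat f)$ tends to 0 in regime (a). In regime (b) it tends to $s$, the risk of rejecting everything. In particular, the choice $n'=n$ recommended by Zhou et al. (2024) is consistent here for *every* sequence $\lambda\to0$, however fast. A large surplus of synthetic anomalies destroys this robustness.

The threshold can be low. For a sphere of dimension $k=d-1\ge 3$, it is $n'_*=n^{5/4+3/(4k)}$. For flat data of the same dimension, it is $n^{3/2+3/(2k)}$.

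The mechanism is as follows. A network with $\|\theta\|^2\approx B$ can reject everything outside a thin tube around $M$. The thinnest such tube has width $B^{-1}$ if $M$ is flat and $B^{-1/2}$ if $M$ is curved. About $n'B^{-c}$ synthetic anomalies fall inside it, where they are interspersed with the normal samples. To separate the two groups, the network memorizes the smaller one and gives the rest of $M$ the label of the larger one. Memorizing $n$ points among $2n$ on $M$ costs $B\approx n^{(k+3)/(2k)}$. At this cost the two groups have equal size exactly when $n'\approx n'_*$.

Next we treat every depth and every $k$. If $L=1$, we assume that $M$ is flat or curved. If $L\ge2$, Assumption 1 suffices. Put $\nu=2$ if $L=1$ and $M$ is curved, and $\nu=1$ otherwise. Define
$$c=\frac{d-k}{\nu},\qquad \omega=\frac2{L+1},\qquad p=\begin{cases}2k/(k+3),&L=1,\\ \min\{k/2,\,2\},&L\ge2,\end{cases}$$
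and let $\gamma\in(0,1]$ be given by the following table.

| $\gamma$ | $k=1$ | $k=2$ | $k=3$ | $k\ge4$ |
|---|---|---|---|---|
| $L=1$ | $1$ | $2/3$ | $1$ | $1$ |
| $L\ge2$ | $1$ | $1/3$ | $1/3$ | $1-3/k$ |

**Theorem 2.** *Under these assumptions, for every $\epsilon>0$ and every trained network $\hat f$, we have $\varepsilon_{T,T'}(\hat f)\to0$, and the following hold.*

*(a) If $n'\le n^{\gamma+c/p-\epsilon}$ or $\lambda\ge n^{-(\omega+c)/p+\epsilon}$, then $\mathrm{FA}(\hat f)\to0$.*

*(b) If $n'\ge n^{(p+c)/(p\gamma)+\epsilon}$ and $\lambda\le n^{-(\omega+c)/(p\gamma)-\epsilon}$, then $\mathrm{FA}(\hat f)\to1$.*

The proof is given in Supplement S3. The exponents in (a) and (b) match whenever $\gamma=1$. Thus, for every smooth closed curve and every $L\ge2$, the critical number of synthetic anomalies is $n^{2d-1}$. For $L\ge2$ and large $k$, both exponents for $n'$ equal $(1+O(1/k))\,(1+\frac{d-k}2)$, whatever the shape of $M$.

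Comparing the two theorems shows that depth helps on curved data.

**Corollary 1.** *Let $M$ be curved with $(d-k)(k-3)>12$. Let $\lambda\le n^{-\epsilon}\lambda_*$ and $n'=\lfloor n^\beta\rfloor$, where $\beta$ lies in the nonempty interval*
$$1+\frac{(d-k)(k+3)}{4k}<\beta<1-\frac3k+\frac{d-k}2 .$$
*Then $\mathrm{FA}(\hat f)\to1$ for $L=1$, while $\mathrm{FA}(\hat f)\to0$ for every $L\ge2$.*

## 5 Discussions

The theorems give two safeguards, either of which suffices. One may keep $n'$ below the threshold, or keep the weight decay above it. Balancing the class weights is not enough, since $\varepsilon_{T,T'}$ is already balanced. In Theorem 1(b), neither the training loss nor fresh synthetic anomalies reveal the failure, whereas held-out normal data do.

The results have limits. They concern approximate global minimizers, not a particular optimization algorithm. They concern a fixed threshold $\kappa$. Part (b) extends by monotonicity to every $\kappa>-1$, but it says nothing about how points with lower scores are ranked. The results are also asymptotic in fixed dimension, and we do not claim that they explain the decline at $n'=30n$ reported by Zhou et al. (2024).

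The exact exponent remains open for $k=2$, for deep networks with $k\ge3$, and for one hidden layer on smooth manifolds that violate (1).

## 6 Related Works

### 6.1 Anomaly Detection with Synthetic Anomalies

Steinwart et al. (2005) reduced density level detection to classification against a reference measure. Sipple (2020) applied the idea to neural networks. Zhou et al. (2024) proved convergence rates for ReLU networks, and Lau et al. (2025) extended them to semi-supervised AD. These neural network guarantees assume a density and cap the size of the network, so they do not conflict with our theorems. De Melo Costa et al. (2026) study a different collapse, in which prolonged training drives the residual score of fixed-target detectors to zero.

### 6.2 Memorization and Class Imbalance

Byrd and Lipton (2019) observed that class weights lose their effect as a network fits its training data. The principle that a minimum-norm classifier prefers to memorize the smaller group appears for linear models in Sagawa et al. (2020). Lyu et al. (2025) prove a phase transition under high imbalance for linear classifiers on high-dimensional Gaussian mixtures. In our setting the dimension is fixed and the classes are mutually singular. The relevant imbalance is the one inside a tube whose width the network itself determines.

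The closest technique is that of Rakhlin and Zhai (2019), who prove the inconsistency of Laplace kernel interpolation of noisy labels. We borrow their device of bounding a norm by bumps with nearest-neighbor radii.

### 6.3 Norm-Bounded ReLU Networks

Our proofs use several known tools. Lemma 1 rests on the Sobolev embedding of Mao et al. (2024), related to results of Bach (2017), and on the scaling law of Ongie et al. (2020). For flat domains, $2k/(k+3)$ is the metric entropy exponent of Siegel and Xu (2024). Lemma 6 adapts their combination of local approximation and sampling to a tube around $M$, using the margin argument of Schapire et al. (1998). Writing a network as a difference of convex functions, as in Lemma 5, is standard (see Zhang et al., 2018). Our contribution is the phase transition, with its exponents and its dependence on curvature and depth.

## 7 Conclusion

A neural anomaly detector can be given too many synthetic anomalies, even when the loss is balanced and the Bayes risk is zero. Under weak weight decay, a polynomial surplus makes the trained network reject almost all new normal data. For one hidden layer and $k\neq2$, and for curves at every depth, we determined the exponent at which this happens.

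---

# Supplementary Material

## S1 Remarks

### S1.1 Notation

The letter $C$ denotes constants that do not depend on $n,n',\lambda$ or on the scales $B,N,r,t$ below. Inequalities between sequences are understood for large $n$, and "w.h.p." means with probability tending to one. For $B\ge1$, put
$$\mathcal N(B)=\{f_\theta:\|\theta\|^{L+1}\le B\}=\{f_\theta:\|\theta\|^2\le B^\omega\}.$$
This class is closed under $f\mapsto-f$. If $L=1$, each of its elements can be written as
$$f=\sum_i a_i\sigma(\ell_i),\qquad \ell_i\text{ affine},\quad|\nabla\ell_i|\le1,\quad\sum_i|a_i|\le B. \tag{2}$$

Let $(\xi,\zeta)$ equal $(1,1)$ if $k=1$, $(\frac34,\frac34)$ if $k=2$, and $(\frac12,\frac3{2k})$ if $k\ge3$. Every entry of the table in Section 4 satisfies
$$\gamma\xi+\zeta=1/p. \tag{3}$$

### S1.2 Geometry of the Normal Data

Let $M_t=\{x\in\mathcal X:\operatorname{dist}(x,M)\le t\}$ and $\mu_t=\mu(\,\cdot\mid M_t)$. The following facts hold uniformly for small $t$. They are immediate for flat $M$, and follow from the tubular neighborhood theorem for smooth $M$.

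- **(G1)** $\mu(M_t)\asymp t^{d-k}$. In particular, $\mu(M_t)\asymp B^{-c}$ when $t=B^{-1/\nu}$.
- **(G2)** The laws $Q$ and $\mu_t$ are *$k$-regular*: every ball of radius $r$ has mass at most $Cr^k$.
- **(G3)** The nearest-point projection $\pi:M_t\to M$ maps $\mu_t$ to a law $\bar\mu_t$ whose density on $M$ lies between two positive constants. Hence $Q\le C\bar\mu_t$.

For a uniform point on the unit sphere of dimension $k\ge2$, each one-dimensional projection has density proportional to $(1-u^2)^{(k-2)/2}$. This is bounded, so (1) holds. For a product of $j$ such spheres, some block of $w$ has norm at least $j^{-1/2}$, and conditioning on the other factors gives (1).

## S2 Auxiliary Results

We use four published results.

- **(A1)** (Vapnik–Chervonenkis; Devroye et al., 1996, Chapters 12–13.) If a sequence of classes of sets picks out at most $e^{o(N)}$ subsets from any $2N$ points, then $\sup|P_N-P|\to0$ in probability, uniformly in $P$. Here $P_N$ is the empirical measure of $N$ i.i.d. draws from $P$. The sets $\{g>u\}$, with $g$ in a linear space of dimension $q$, pick out at most $(2N+1)^{q+1}$ subsets.
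- **(A2)** (Maurey; Pisier, 1981.) In a Hilbert space, if $\|e_i\|\le\rho$ and $\sum|a_i|\le B$, then $\sum a_ie_i$ is within $B\rho/\sqrt K$ of a linear combination of at most $K$ of the $e_i$.
- **(A3)** (Bronshtein, 1976.) For $0<h\le B$, the convex $B$-Lipschitz functions from $[0,1]^k$ to $[-B,B]$ have an $h$-net in the supremum norm of log-cardinality at most $C(B/h)^{k/2}$.
- **(A4)** (Golowich et al., 2018, Theorem 1.) Consider bias-free ReLU networks of fixed depth and any widths, whose layers have Frobenius norms at most $R_1,R_2,\dots$. Their Rademacher complexity on $N$ inputs from a fixed bounded set is at most $CN^{-1/2}\prod_jR_j$.

## S3 Proof of Theorem 2

We first construct networks with a small objective, which bounds the norm and the empirical risk of $\hat f$ (S3.1). We then bound estimation errors uniformly over $\mathcal N(B)$ (S3.2). Finally we combine the two (S3.3).

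### S3.1 Upper Bound of the Training Objective

For $g:\mathcal X\to\mathbb R$, let $\|g\|_V$ be the infimum of all $B$ such that $g$ is a uniform limit of finite sums $\sum_ia_i\sigma(w_i\cdot x+b_i)$ with $|(w_i,b_i)|\le1$ and $\sum_i|a_i|\le B$.

Let $D\in\{d,d+1\}$ be odd, and regard $\mathbb R^d$ as a subspace of $\mathbb R^D$. Fix $\psi\in C_c^\infty(\mathbb R^D)$ supported in the open unit ball, with $0\le\psi\le1=\psi(0)$.

**Lemma 1.** *Every smooth function on $\mathbb R^d$ has finite $\|\cdot\|_V$. If the open balls with centers $z_i\in\mathcal X$ and radii $r_i\le1$ are disjoint, then*
$$\Big\|\sum_i\psi\Big(\frac{\cdot-z_i}{r_i}\Big)\Big\|_V\le C\min\Big\{\sum_ir_i^{-1},\ \Big(\sum_ir_i^{-3}\Big)^{1/2}\Big\}.$$

*Proof.* For real $g\in C_c^\infty(\mathbb R^D)$, Fourier inversion in polar coordinates gives
$$g(x)=\int_{S^{D-1}}G_w(w\cdot x)\,dw,\qquad G_w(u)=\frac1{2(2\pi)^D}\int_{\mathbb R}\hat g(\tau w)\,\tau^{D-1}e^{i\tau u}\,d\tau .$$
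Here we used that $D-1$ is even. The $G_w$ are real Schwartz functions, uniformly in $w$. With $R=\sqrt d$, Taylor's formula on $[-R,R]$ reads
$$G_w(u)=G_w(-R)+G_w'(-R)\,\sigma(u+R)+\int_{-R}^RG_w''(b)\,\sigma(u-b)\,db .$$
Therefore
$$\|g\|_V\le C\int_{S^{D-1}}\big(|G_w(-R)|+|G'_w(-R)|+\|G_w''\|_{L^1[-R,R]}\big)\,dw. \tag{4}$$
Any smooth function agrees on $\mathcal X$ with such a $g$, which proves the first claim.

The integrand in (4) is at most $C\|G_w\|_{H^2(\mathbb R)}$. By the Cauchy–Schwarz inequality and Plancherel's theorem,
$$\|g\|_V^2\le C\int_{\mathbb R^D}|\hat g(y)|^2|y|^{D-1}(1+|y|^2)^2\,dy\le C\|g\|^2_{H^{(D+3)/2}(\mathbb R^D)}.$$
The order $(D+3)/2$ is an integer, so squared Sobolev norms add over disjoint supports. A bump of radius $r\le1$ contributes at most $Cr^{D-(D+3)}=Cr^{-3}$. This gives the second term of the minimum.

Finally, let $G_w$ be the profiles of $\psi$. Then $\psi((\cdot-z)/r)$ has profiles $u\mapsto G_w((u-w\cdot z)/r)$, for which the integrand in (4) is at most $C/r$. The triangle inequality gives the first term. ∎

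The next lemma bounds the cost of memorizing $j$ points among $N$.

**Lemma 2.** *Let $Z_1,Z_2,\dots$ be at most $N$ independent points of $\mathcal X$ with $k$-regular laws, where $N\ge3$. Let $I$ be a fixed set of at most $j$ indices. Put*
$$r_i=\min\Big\{N^{-1/k},\ \tfrac12\min_{l\ne i}|Z_i-Z_l|\Big\},\qquad g=\sum_{i\in I}\psi\Big(\frac{\cdot-Z_i}{r_i}\Big).$$
*Then $0\le g\le1$ and $g(Z_i)=\mathbf 1\{i\in I\}$ almost surely. With probability at least $1-C/\log N$,*
$$\|g\|_V\le Cj^\xi N^\zeta\log^2N .$$

*Proof.* The points are almost surely distinct and the balls are disjoint, which gives the first claim.

Let $Y_i=r_i^{-k}/N$. By $k$-regularity and a union bound, $\Pr(Y_i>y)\le C/y$ for $y\ge1$. Hence $\max_iY_i\le N^2$ except with probability $C/N$, and $\mathbb E\min\{Y_i,N^2\}\le C\log N$. By Markov's inequality, with the stated probability,
$$\Sigma:=\sum_{i\in I}r_i^{-k}\le jN\log^2N.$$
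Now apply Lemma 1. If $k=1$, use $\sum r_i^{-1}=\Sigma$. If $k=2$, use $\sum r_i^{-3}\le\Sigma^{3/2}$. If $k\ge3$, use Hölder's inequality $\sum r_i^{-3}\le j^{1-3/k}\Sigma^{3/k}$. ∎

Next we confine the accepted region to a tube around $M$.

**Lemma 3.** *Let $B\ge1$, $t=B^{-1/\nu}$, and let $0\le g\le1$ with $\|g\|_V<\infty$. There is $f\in\mathcal N(C(B+\|g\|_V))$ such that, on $\mathcal X$,*

- *$f\le3$ everywhere;*
- *$f\ge1$ on $M\cap\{g=1\}$;*
- *$f\le-1$ outside $M_t\cap\{g>0\}$.*

*Proof.* We choose a function $H$ that vanishes on $M$ and satisfies $H\ge\operatorname{dist}(\cdot,M)^\nu$. Any $f$ within uniform distance 1 of $F=4g-2-4BH$ then has the three properties.

For flat $M$, take
$$H(x)=\sum_{i>k}\min\{x_i,1-x_i\}=\sum_{i>k}\big(\sigma(x_i)-2\sigma(x_i-\tfrac12)\big).$$
For smooth $M$, let $0\le\chi\le1$ be a smooth cutoff that equals 1 near $M$ and is supported in a tubular neighborhood. Put $u_i(x)=\chi(x)(x-\pi(x))_i$ for $i\le d$, and $u_{d+1}=\sqrt d\,(1-\chi)$. These functions are smooth and vanish on $M$, and $\sum|u_i|\ge\operatorname{dist}(\cdot,M)$ on $\mathcal X$. Take $H=\sum|u_i|$ if $\nu=1$, and $H=(d+1)\sum u_i^2$ if $\nu=2$.

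Write $B'=B+\|g\|_V$. If $L=1$, then $\|H\|_V<\infty$, by the explicit formula or by Lemma 1. So $\|F\|_V\le CB'$. Approximate $F$ by a finite sum, and rescale each neuron so that $|a_i|=|(w_i,b_i)|$. This gives $\|\theta\|^2\le CB'$.

If $L\ge2$, then $F=v_0-\sum_{i=1}^{d+1}|v_i|$ with $\|v_i\|_V\le CB'$ for all $i$. Approximate each $v_i$ by a finite sum rescaled as above. The first hidden layer holds all their neurons. The second computes $\sigma(\pm v_i)$ for the approximants. Later layers copy these values, and the output adds them with signs.

The first two parameter arrays have norm at most $C\sqrt{B'}$, and the others have norm at most $C$. Only the first layer has biases. By positive homogeneity, we may therefore rescale the $L+1$ arrays to have norm at most $C(B')^{1/(L+1)}$ each, without changing the function. ∎

**Lemma 4.** *Let $B\to\infty$ be deterministic.*

*(i) $J(\hat\theta)=O_P(B^{-c}+\lambda B^\omega)$.*

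*(ii) If $N\ge n$ and $n^\xi N^\zeta\log^2N\le B$, then $J(\hat\theta)=O_P(B^{-c}n/N+\lambda B^\omega)$.*

*(iii) Let $m=n'B^{-c}\log n$. If $N\ge n+m$ and $\min\{n,m\}^\xi N^\zeta\log^2N\le B$, then $J(\hat\theta)=O_P(\lambda B^\omega)$.*

*Proof.* In each case we apply Lemma 3 to a function $g$ that equals 1 on $T$ and satisfies $\|g\|_V\le CB$ w.h.p. The resulting network has penalty at most $C\lambda B^\omega$. Its empirical risk is at most four times the fraction of $T'$ that lies in $M_t\cap\{g>0\}$. By Definition 1, it suffices to bound this fraction.

(i) Take $g=1$. The expected fraction is $O(B^{-c})$ by (G1).

(ii) Apply Lemma 2 to the normal samples alone, with all indices in $I$. The set $\{g>0\}$ is independent of $T'$ and is covered by $n$ balls of radius $N^{-1/k}$. By (G1) and (G2), the expected fraction is $O(B^{-c}n/N)$.

(iii) By Markov's inequality, w.h.p. at most $m$ synthetic anomalies lie in $M_t$. Conditionally on their indices, they are i.i.d. from $\mu_t$. Apply Lemma 2 to these points together with $T$. If $n\le m$, place the bumps on the normal samples. Otherwise place them on the synthetic anomalies and take one minus their sum. In both cases $g$ vanishes on $T'\cap M_t$, so the fraction is zero. ∎

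### S3.2 Upper Bound of the Estimation Errors

**Lemma 5.** *Every $f\in\mathcal N(B)$ equals $u-v$, where $u$ and $v$ are convex and $B$-Lipschitz on $\mathbb R^d$, and are bounded by $CB$ on $\mathcal X$.*

*Proof.* Say that a function has size $\Lambda$ if it is a difference of two convex $\Lambda$-Lipschitz functions. The identity $\sigma(u-v)=\max\{u,v\}-v$ shows that $\sigma$ preserves size. If each $h_i$ has size $\Lambda_i$, then $\sum_iW_ih_i+b$ has size $\sum_i|W_i|\Lambda_i$.

In the first layer, the vector of sizes has Euclidean norm at most $\|W^{(1)}\|_F$. Each later layer multiplies this bound by the Frobenius norm of its weights. So $f$ has size $\|\theta\|^{L+1}\le B$. A layer-by-layer bound also gives $|f(0)|\le LB$. Normalizing $v(0)=0$ completes the proof. ∎

**Lemma 6.** *Fix $\delta>0$ and $\kappa_1<\kappa_2$. Let $B\to\infty$ with $B^p\le N^{1-\delta}$. Let $P$ be a law with density at most $C$ on $M$. If $\nu=2$, we also allow $P=\mu_t$ with $t\le B^{-1/2}$. Then, uniformly over such $P$ and $N$,*
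$$\sup_{f\in\mathcal N(B)}\big\{P(f\ge\kappa_2)-P_N(f>\kappa_1)\big\}\le o_P(1).$$
*The same holds for $k=d$ and $M=\mathcal X$, regarded as flat.*

*Proof.* Let $\bar\kappa=(\kappa_1+\kappa_2)/2$ and $h=(\kappa_2-\kappa_1)/2$. For any function $\tilde f$,
$$P(f\ge\kappa_2)-P_N(f>\kappa_1)\le(P-P_N)(\tilde f>\bar\kappa)+(P+P_N)(|f-\tilde f|\ge h). \tag{5}$$

**Case $L=1$.** Let $1/r=\lfloor B^{2/(k+3)}\rfloor$, so that
$$r^{-k}\asymp B^2r^3\asymp B^p,\qquad r\ge B^{-1/2}.$$
Partition $M$, or $M_t$ if $P=\mu_t$, into cells by the grid of cubes of side $r$. There are at most $Cr^{-k}$ cells, each of $P$-mass at most $Cr^k$. Since $Nr^k\ge N^\delta$, the Chernoff bound shows that w.h.p. every cell also has $P_N$-mass at most $Cr^k$.

Say that an affine function $\ell$ *cuts* a cell if $\mathbf 1\{\ell>0\}$ is not constant on it. We claim that $\ell$ cuts at most $Cr^{1-k}$ cells. For flat $M$, this is the bound on the number of grid cubes met by a hyperplane in each $k$-dimensional face. For curved $M$, each cut cell lies within distance $r$ of a point of $M$. The ball of radius $r$ around that point meets $M$ in volume at least $r^k/C$, and lies within distance $Cr$ of $\{\ell=0\}$. These balls have bounded overlap, so (1) proves the claim.

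Write $f$ as in (2). Choose a point $x_S$ in each cell $S$, and define
$$e_i(x)=\sigma(\ell_i(x))-\ell_i(x)\mathbf 1\{\ell_i(x_S)>0\},\qquad x\in S.$$
Then $f-\sum a_ie_i$ is affine on each cell. Moreover, $e_i$ vanishes on cells that $\ell_i$ does not cut, and $|e_i|\le Cr$ on the others. Hence
$$\|e_i\|^2_{L^2(P+P_N)}\le Cr^2\cdot r^{1-k}\cdot r^k=Cr^3 .$$

Put $K=\lceil N^{1-\delta/2}\rceil$. Let $\mathcal G$ consist of all sums of a cellwise affine function and a linear combination of $K$ ReLU neurons. By (A2), there is $\tilde f\in\mathcal G$ with
$$\|f-\tilde f\|^2_{L^2(P+P_N)}\le CB^2r^3/K\le CN^{-\delta/2}.$$
So the last term of (5) tends to zero uniformly in $f$.

On $2N$ points, the $K$ neurons have at most $(2N+1)^{CK}$ joint activation patterns. Given a pattern, the values of $\tilde f$ at these points lie in a linear space of dimension at most $C(r^{-k}+K)\le CK$. Thus the sets $\{\tilde f>\bar\kappa\}$, $\tilde f\in\mathcal G$, pick out at most $(2N+1)^{CK}=e^{o(N)}$ subsets. By (A1), the other term of (5) also tends to zero uniformly.

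**Case $L\ge2$, $k\le4$.** Here $p=k/2$. Cover $M$ by finitely many smooth charts $\Phi:[0,1]^k\to M$, and write $f=u-v$ as in Lemma 5. The function $u$ is a supremum of affine functions $\ell$ with $|\nabla\ell|\le B$. For a suitable constant $C_1$, each function $\ell(\Phi(y))+C_1B|y|^2$ is convex. Hence $u(\Phi(y))+C_1B|y|^2$ is convex, and the same holds for $v$.

So $f\circ\Phi$ is a difference of two convex $CB$-Lipschitz functions bounded by $CB$. By (A3), $\mathcal N(B)$ has an $(h/2)$-net in the supremum norm on $M$ of log-cardinality $CB^{k/2}=o(N)$. Take $\tilde f$ from this net in (5), and apply Hoeffding's inequality with a union bound.

**Case $L\ge2$, $k>4$.** Here $p=2$. Remove the biases by carrying a constant unit through the network. Each layer then has Frobenius norm at most $\sqrt2B^{1/(L+1)}$. By (A4), the Rademacher complexity of $\mathcal N(B)$ is at most $CB/\sqrt N\to0$.

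Let $\chi$ equal 0 below $\kappa_1$, equal 1 above $\kappa_2$, and be linear in between. The left side of (5) is at most $(P-P_N)(\chi\circ f)$. Symmetrization and contraction complete the proof. ∎

### S3.3 Combining the Bounds

Put $B_\lambda=\lambda^{-1/(\omega+c)}\to\infty$, so that $B_\lambda^{-c}=\lambda B_\lambda^\omega$. By Lemma 4(i),
$$J(\hat\theta)=O_P(\lambda B_\lambda^\omega)=o_P(1). \tag{6}$$
In particular $\varepsilon_{T,T'}(\hat f)\to0$. Where a case distinction below depends on $n$, we argue along subsequences.

**Proof of (a).** We claim that $J(\hat\theta)=O_P(\lambda B^\omega)$ for $B=n^{1/p-\delta}$ and some small $\delta>0$.

If $\lambda\ge n^{-(\omega+c)/p+\epsilon}$, then $B_\lambda\le n^{1/p-\epsilon/(\omega+c)}$, and the claim follows from (6).

If $n'\le n^{\gamma+c/p-\epsilon}$, we use Lemma 4(iii) with $N=2n$. For small $\delta$ we have $m\le n^{\gamma-\epsilon+c\delta}\log n\le n$. By (3),
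$$m^\xi N^\zeta\log^2N\le n^{1/p-\xi(\epsilon-c\delta)+o(1)}\le B,$$
again for small $\delta$. This proves the claim.

Since $\lambda\|\hat\theta\|^2\le J(\hat\theta)$, w.h.p. $\hat f\in\mathcal N(B\log n)$. Fix $\kappa'\in(\kappa,1)$ and let $Q_n$ be the empirical measure of $T$. Applying Lemma 6 to $-\hat f$ with $P=Q$ gives
$$Q(\hat f\le\kappa)\le Q_n(\hat f<\kappa')+o_P(1)\le\frac{\varepsilon_{T,T'}(\hat f)}{s(1-\kappa')}+o_P(1)=o_P(1).$$

**Proof of (b).** Let $B_1=\min\{B_\lambda,\ (n')^{1/(p+c)}\}$. The two hypotheses give a constant $a>0$ such that
$$n\le B_1^{p\gamma-a}.$$

*Step 1: memorizing the normal samples costs much less than $B_1$.* For a small $\delta>0$, put
$$B=B_1^{1-2\delta},\qquad N=B_1^{p+(2c+1)\delta}.$$
By (3), for small $\delta$,
$$n^\xi N^\zeta\log^2N\le B_1^{1-a\xi+\zeta(2c+1)\delta+o(1)}\le B .$$
If $B_1=(n')^{1/(p+c)}$, then $m=B_1^{p+2c\delta}\log n$. So $n+m\le N$, and Lemma 4(iii) applies. If $B_1=B_\lambda$, then Lemma 4(ii) applies, and for small $\delta$,
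$$B^{-c}n/N\le B_1^{-c+2c\delta-a}=\lambda B_1^{\omega+2c\delta-a}\le\lambda B^\omega .$$
In both cases $J(\hat\theta)=O_P(\lambda B^\omega)$. Put $B_2=B_1^{1-\delta}$. Since $\lambda\le B_1^{-\omega-c}$, we conclude that
$$\hat f\in\mathcal N(B_2)\ \text{ w.h.p.},\qquad \varepsilon_{T,T'}(\hat f)=o_P(B_1^{-c}). \tag{7}$$

*Step 2: almost all synthetic anomalies near $M$ are rejected.* Let $t=B_1^{-1/\nu}$, and let $N'$ be the number of synthetic anomalies in $M_t$. It is binomial, with mean of order $n'B_1^{-c}\ge B_1^p$. Hence, w.h.p.,
$$N'\ge n'B_1^{-c}/C,\qquad B_2^p\le(N')^{1-\delta/2}. \tag{8}$$
Fix $-1<\kappa_1<\kappa_2<\kappa$. A synthetic anomaly with $\hat f>\kappa_1$ adds at least $(1-s)(1+\kappa_1)/n'$ to the empirical risk. By (7) and (8), only an $o_P(1)$ fraction of the $N'$ points in $M_t$ have $\hat f>\kappa_1$.

Conditionally on their indices, these $N'$ points are i.i.d. from $\mu_t$. By (8), they are numerous enough for Lemma 6 with the class $\mathcal N(B_2)$.

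*Step 3: from the tube to $M$, when $\nu=1$.* By Lemma 5, for $x\in M_t$,
$$|\hat f(x)-\hat f(\pi(x))|\le2B_2t=2B_1^{-\delta}\to0 .$$
So only an $o_P(1)$ fraction of the projected points have $\hat f>\kappa_2$. The projected points are i.i.d. from $\bar\mu_t$. By Lemma 6 and (G3),
$$Q(\hat f>\kappa)\le C\bar\mu_t(\hat f\ge\kappa)=o_P(1).$$

*Step 4: from the tube to $M$, when $\nu=2$.* Now $t=B_1^{-1/2}\le B_2^{-1/2}$, so Lemma 6 gives $\mu_t(\hat f\ge\kappa_2)=o_P(1)$. This tube is too wide for the Lipschitz bound, and we use second differences instead.

Let $X\sim Q$, and let $V$ be uniform on the ball of radius $t$ in $\mathbb R^d$, both independent of each other and of the training data. The points $X\pm V$ lie in $M_t$. By (G2), they have Lebesgue density at most $Ct^{k-d}$. By (G1), their laws are at most $C\mu_t$.

For a nonconstant affine $\ell$ with $|\nabla\ell|\le1$,
$$\big|\sigma(\ell(X+V))+\sigma(\ell(X-V))-2\sigma(\ell(X))\big|\le t\,\mathbf 1\{|\ell(X)|\le t|\nabla\ell|\}.$$
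By (1), the right side has expectation at most $Ct^2$. For constant $\ell$, the left side is zero. Put $\Delta=\hat f(X+V)+\hat f(X-V)-2\hat f(X)$. By (2) and (7), w.h.p.
$$\mathbb E_{X,V}|\Delta|\le CB_2t^2=CB_1^{-\delta}.$$
If $\hat f(X)>\kappa$, then either $\hat f(X+V)\ge\kappa_2$, or $\hat f(X-V)\ge\kappa_2$, or $|\Delta|>2(\kappa-\kappa_2)$. Therefore, w.h.p.,
$$Q(\hat f>\kappa)\le C\mu_t(\hat f\ge\kappa_2)+CB_1^{-\delta}=o_P(1).$$

In both cases $\mathrm{FA}(\hat f)\to1$. This completes the proof of Theorem 2. ∎

## S4 Proofs of Theorem 1 and Corollary 1

Under the assumptions of Theorem 1, we have $\omega=\gamma=1$ and $p=2k/(k+3)$. Parts (a) and (b) are therefore special cases of Theorem 2.

For (c), let $\beta_0=(\xi+\zeta)/(1+c\xi)$. We claim that $\beta_0<(d+3)/(2d)$. If $k=1$, then $\beta_0=2/d$, and the claim holds because $d\ge2$. If $k\ge3$, then $\beta_0=\frac{k+3}{k(2+c)}$. The claim is then equivalent to $6\nu<k(d+3)$, which holds because $k(d+3)\ge21$.

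Choose $\beta$ with $\beta_0<\beta<(d+3)/(2d)$, and put $B=(n')^\beta$ and $N=2n'$. Since $n'\ge n$, we have $n+m\le N$ and
$$m^\xi N^\zeta\log^2N\le(n')^{\xi(1-c\beta)+\zeta+o(1)}\le B .$$
By Lemma 4(iii), w.h.p. $\hat f\in\mathcal N(B\log n)$.

Now apply Lemma 6 to the sample $T'$, with $M=\mathcal X$, $P=\mu$ and exponent $2d/(d+3)$. For any $\kappa_1\in(-1,\kappa)$, it gives, together with (6),
$$\mathrm{Miss}(\hat f)\le\frac{\varepsilon_{T,T'}(\hat f)}{(1-s)(1+\kappa_1)}+o_P(1)=o_P(1).$$
This proves Theorem 1.

In Corollary 1, the hypothesis forces $k\ge4$, and the interval has length $((d-k)(k-3)-12)/(4k)>0$. The statement for $L=1$ is Theorem 1(b). The statement for $L\ge2$ is Theorem 2(a) with $p=2$, $c=d-k$ and $\gamma=1-3/k$. ∎
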